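\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks,citecolor=red,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\medskip\textit{\underline{#1}}}

\begin{document}
\title{A note on optimal time-uniform boundaries for matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a universal constant factor, the largest possible probability that the deviation of a random matrix product from its mean ever crosses a given boundary. For every boundary, the answer is an explicit Brownian crossing probability times an effective rank, capped at one. This removes from the any-time bound of Pham and Rinaldo its extra factor $\|\EE\bm Z_n\|$, its condition on the step sizes and its dependence on the ambient dimension, and it gives the optimal leading constant.
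\end{abstract}

\section{Introduction}

Consider i.i.d.\ positive-semidefinite (PSD) $d\times d$ matrices $\bm X_1,\bm X_2,\dots$ with mean $\bm\Sigma$ and $\|\bm X_i-\bm\Sigma\|\le L$, where $\|\cdot\|$ is the operator norm. Oja's algorithm with step sizes $\eta_i>0$ is driven by the product
\[
\bm Z_n=(\bm I_d+\eta_n\bm X_n)\cdots(\bm I_d+\eta_1\bm X_1).
\]
Write $\bm E_n=\EE\bm Z_n$, $M_n=\prod_{i\le n}\|\bm I_d+\eta_i\bm\Sigma\|$ and $V_n=L^2\sum_{i\le n}\eta_i^2$. We ask which functions $b$ guarantee
\begin{equation}\label{goal}
\PP\Big(\exists n\ge1:\ \|\bm Z_n-\bm E_n\|\ge M_n\big(e^{b(V_n)}-1\big)\Big)\le\delta .
\end{equation}

Bounds for a fixed $n$ were obtained in \cite{HW,KMS,HNTW}. The sharpest of these, by Huang, Niles-Weed, Tropp and Ward \cite[Corollary 5.6]{HNTW}, gives for $d\ge3$ the threshold $eM_n\sqrt{2V_n\log(d/\delta)}$, as long as the square root is at most one. The closest work to ours is the time-uniform version due to Pham and Rinaldo \cite[Theorem 1]{PR}. They cut time into geometric epochs and choose weights with $\sum_k1/h(k)\le1$. For $n$ in the $k$-th epoch, which ends at time $N$, their threshold is
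\begin{equation}\label{old}
e\,\|\bm E_N\|\,M_N\sqrt{2V_N\log\big(d\,h(k)/\delta\big)},
\end{equation}
under the condition $M_n\sqrt{2V_n\log(d/\delta)}\le1$. They point out that the factor $\|\bm E_N\|$, which grows exponentially with the sum of the step sizes, is a loss. The any-time guarantees for Oja's algorithm in \cite{PRS,BR} work with a scalar recursion for the error rather than with the product. Van Neerven and Veraar \cite{NV} prove maximal inequalities for contractive recursions in $2$-smooth spaces, which include the Schatten classes used in \cite{HNTW}; these lose a constant factor in the threshold.

This note answers the question \eqref{goal} for every $b$, losing only a constant factor in the \emph{probability}. The answer involves the process
\begin{equation}\label{Gamma}
\Gamma_t:=\frac t2+\max_{0\le s\le t}(B_s-s),
\end{equation}
where $B$ is a standard Brownian motion. Theorem \ref{upper} bounds the left side of \eqref{goal} by a constant times $r\,\PP(\exists t:\Gamma_t>b(t))$. Here $r\le d$ is an effective rank, equal to $1$ for the rank-one data of Oja's algorithm. The step sizes are unrestricted and may be chosen adaptively, and the factors may be dependent and non-symmetric. Theorem \ref{lower} gives a matching lower bound for every $b$. When $b(t)-t/2$ is nondecreasing, the lower bound already holds for i.i.d.\ PSD matrices.

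The main ingredient is a family of trace supermartingales that compares $1+\|\bm Z_n-\bm E_n\|/M_n$ with geometric Brownian motion run for exactly the time $V_n$. Several devices in the proof are borrowed. Contractions are removed by a dilation, as in \cite{HS}. Trace functions that vanish at zero, with a constant added back, are used to obtain an effective rank in \cite{Min,MR}. Truncated powers replace exponentials, as in the normal domination of martingales \cite{Ben,Pin}. The second moment method is applied to a hitting distribution, as in \cite{BPP}. Explicit boundaries are assembled from straight lines, as in \cite{HRMS}.

\section{Settings and results}

Let $\bm Y_1,\bm Y_2,\dots$ be real $d\times d$ matrices adapted to a filtration $(\cF_n)$. Suppose that
\[
\bm Y_n=\bm A_n+\sigma_nm_n\bm\Xi_n ,
\]
where the matrix $\bm A_n$ and the numbers $m_n,\sigma_n>0$ are $\cF_{n-1}$-measurable, and that for a constant $r\ge1$,
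\begin{equation}\label{ass}
\|\bm A_n\|\le m_n,\qquad \|\bm\Xi_n\|\le1,\qquad \EE[\bm\Xi_n\mid\cF_{n-1}]=\bm0,\qquad \EE\big[\|\bm\Xi_n\|_F^2\mid\cF_{n-1}\big]\le r .
\end{equation}
Here $\|\cdot\|_F$ is the Frobenius norm, so $r=d$ is always allowed. Define
\begin{gather*}
\bm Z_n:=\bm Y_n\cdots\bm Y_1,\qquad \bm E_n:=\bm A_n\cdots\bm A_1,\qquad M_n:=\prod_{i=1}^nm_i,\qquad V_n:=\sum_{i=1}^n\sigma_i^2,\\
R_n:=\log\Big(1+\frac{\|\bm Z_n-\bm E_n\|}{M_n}\Big).
\end{gather*}
The model of the introduction is the case
\[
\bm A_n=\bm I_d+\eta_n\bm\Sigma,\qquad m_n=\|\bm A_n\|\ge1,\qquad \sigma_n=\eta_nL,\qquad r=\max\big\{1,\EE\|\bm X_1-\bm\Sigma\|_F^2/L^2\big\}.
\]
If $\bm X_i=\bm x_i\bm x_i^\top$ with $\|\bm x_i\|^2\le L$, then $r=1$.

For a Borel function $b:(0,\infty)\to[0,\infty]$, and $\Gamma$ as in \eqref{Gamma}, put
\[
q(b):=\PP\big(\exists t>0:\Gamma_t>b(t)\big),\qquad \beta(s):=\inf_{t\ge s}\big(b(t)-t/2\big).
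\]
The function $\beta$ is nondecreasing, and by continuity of $B$,
\begin{equation}\label{q}
q(b)=\PP\big(\exists\,0<s\le t:\ B_s-s>b(t)-t/2\big)=\PP\big(\exists s>0:\ B_s-s>\beta(s)\big).
\end{equation}

\begin{thm}\label{upper}
Under \eqref{ass}, every Borel function $b:(0,\infty)\to[0,\infty]$ satisfies
\begin{equation}\label{main}
\PP\Big(\exists n\ge1:\ \|\bm Z_n-\bm E_n\|\ge M_n\big(e^{b(V_n)}-1\big)\Big)\le2300\,r\,q(b).
\end{equation}
For the lines $b(t)=a+(p-1)t/2$ with $a>0$ and $p\ge2$, we have $q(b)=e^{-pa}$, and $2300$ can be replaced by $13$.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{upper}.}
Steps 1--4 construct the supermartingales and treat lines. Steps 5 and 6 treat general boundaries.

Let $s_1(\bm D)\ge s_2(\bm D)\ge\cdots$ be the singular values of a square matrix $\bm D$. Extending a function $f$ on $[0,\infty)$ evenly to $\mathbb R$, we have
\[
\tr f(|\bm D|):=\sum_jf(s_j(\bm D))=\tfrac12\tr f(\cH(\bm D)),\qquad \cH(\bm D):=\begin{pmatrix}\bm0&\bm D\\ \bm D^\top&\bm0\end{pmatrix}.
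\]
We use three standard facts about symmetric matrices $\bm H,\bm N$ (see \cite{Bha,Car}).
\begin{itemize}
\item[(F1)] If $f$ is convex, then so is $\bm H\mapsto\tr f(\bm H)$.
\item[(F2)] If $f$ is concave and $C^1$ on an interval containing the spectra of $\bm H$ and $\bm H+\bm N$, then $\tr f(\bm H+\bm N)\le\tr f(\bm H)+\tr(f'(\bm H)\bm N)$.
\item[(F3)] If $f$ is $C^2$, then so is $t\mapsto\tr f(\bm H+t\bm N)$. Its second derivative at $0$ equals
$\sum_{i,j}N_{ij}^2\int_0^1f''(\kappa\lambda_i+(1-\kappa)\lambda_j)\,d\kappa$,
where $\lambda_i$ are the eigenvalues of $\bm H$ and $N_{ij}$ are the entries of $\bm N$ in a corresponding orthonormal eigenbasis.
\end{itemize}

\step{Step 1: Constructing the potential.}
Let $\cK_k$ be the set of $\psi\in C^k(\mathbb R)$ such that $\psi,\psi',\dots,\psi^{(k)}$ are nonnegative and grow at most exponentially. Define
\[
F_\psi(z):=z^2\psi(\log z),\qquad \cL\psi:=\psi''+3\psi'+2\psi,\qquad T_v\psi(y):=e^v\,\EE\,\psi(y+B_v+3v/2).
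\]
Then $F_\psi''(z)=(\cL\psi)(\log z)$, and $\cL$ maps $\cK_{k+2}$ into $\cK_k$. The semigroup $(T_v)$ preserves each $\cK_k$, commutes with $\cL$, and satisfies $\partial_vT_v\psi=\frac12\cL T_v\psi$ on $\cK_2$. In the variable $z$, it is the semigroup of $e^{B_v-v/2}$.

For $s\ge0$ let
\[
f_\psi(s):=F_\psi(1+s)+F_\psi(e^{-s})-2\psi(0),\qquad \chi(s):=s-\log(1+s).
\]
The potential is
\[
\Phi_\psi(\bm D):=\tr f_\psi(|\bm D|)+6\psi(0)\tr\chi(|\bm D|)+13\,r\,\psi(0).
\]
It is linear in $\psi$, and it does not change when $\bm D$ is padded with zeros.

Let $\psi\in\cK_2$. Then $f_\psi$ and $\chi$ are convex, and both vanish at $0$ together with their first derivatives. So they are nonnegative and nondecreasing, and their even extensions are convex and $C^2$. Hence both traces above are nonnegative, nondecreasing in each singular value, and convex in $\bm D$ by (F1). Also,
\begin{equation}\label{dom}
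F_\psi(1+s)\le f_\psi(s)+2\psi(0),\qquad\text{and so}\qquad \Phi_\psi(\bm D)\ge F_\psi(1+\|\bm D\|)\ge0 .
\end{equation}

\step{Step 2: A second-order inequality.}
In this step and the next, $\bm D$ and $\bm E$ are fixed square matrices of any size with $\|\bm E\|\le1$, and $\bm\Xi$ is a random matrix with $\|\bm\Xi\|\le1$, $\EE\bm\Xi=\bm0$ and $\EE\|\bm\Xi\|_F^2\le r$. Put
\[
\bm K:=\bm\Xi(\bm D+\bm E),\qquad \bm D(t):=\bm D+t\bm K,\qquad u(t,\theta):=\EE\,\Phi_\theta(\bm D(t)).
\]
We claim that for all $\theta\in\cK_4$ and $t\ge0$,
\begin{equation}\label{second}
u(t,\theta)\le U(t,\theta):=\Phi_\theta(\bm D)+\int_0^t(t-w)\,u(w,\cL\theta)\,dw .
\end{equation}

Write $F=F_\theta$, $\Lambda=F''(1)=(\cL\theta)(0)$, $x_j(t)=1+s_j(\bm D(t))$ and $z_j=x_j(0)$. The weights
\[
\omega_j:=\min\big\{1,(\|\bm\Xi\|_F^2-j+1)_+\big\}
\]
lie in $[0,1]$ and sum to $\|\bm\Xi\|_F^2$. Suppose $\alpha_j$ are the squared row norms, or the squared column norms, of a matrix $\bm\Xi\bm P$ with $\|\bm P\|\le1$, written in any pair of orthonormal bases. Then $0\le\alpha_j\le1$ and $\sum_j\alpha_j\le\|\bm\Xi\|_F^2$, so
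\begin{equation}\label{weights}
\sum_j\alpha_ja_j\le\sum_j\omega_ja_j\qquad\text{whenever }a_1\ge a_2\ge\dots\ge0 .
\end{equation}
Split $f_\theta+6\theta(0)\chi=g_1+g_2$, where
\[
g_1(s)=F(1+s)-F(1)-F'(1)s,\qquad g_2(s)=F(e^{-s})-F(1)+F'(1)s+6F(1)\chi(s).
\]

\emph{The function $g_1$.} Fix $t$, abbreviate $x_j=x_j(t)$, and take matrix entries in the left and right singular bases of $\bm D(t)$. The eigenvalues of $\cH(\bm D(t))$ are $\pm(x_j-1)$. In the associated eigenbasis, the four entries of $\cH(\bm K)$ belonging to a pair $(i,j)$ are $(\pm K_{ij}\pm K_{ji})/2$, and their squares sum to $K_{ij}^2+K_{ji}^2$. The even extension of $g_1$ has second derivative $F''(1+|s|)$, and $F''$ is nondecreasing. Thus (F3) gives
\begin{equation}\label{hess}
\frac{d^2}{dt^2}\tr g_1(|\bm D(t)|)\le\sum_{i,j}K_{ij}^2\int_0^1F''\big(\kappa x_i+(1-\kappa)x_j\big)\,d\kappa .
\end{equation}

The function $xF''(x)$ tends to $0$ as $x\downarrow0$. Its derivative $(\cL\theta+\cL\theta')(\log x)$ is nonnegative and nondecreasing. So there is a positive measure $\mu$ on $[0,\infty)$ with
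\[
F''(x)=\int(1-\lambda/x)_+\,\mu(d\lambda),\qquad x>0 .
\]
Put $\theta_1=\theta'+\theta''$ and $\theta_2=2\theta+2\theta'$. These belong to $\cK_2$ and sum to $\cL\theta$. We have
\begin{equation}\label{mu}
\begin{aligned}
\int(x-\lambda)_+^2\,\mu(d\lambda)&=2\int_0^xyF''(y)\,dy=2\big(xF'(x)-F(x)\big)=F_{\theta_2}(x),\\
\int\lambda(x-\lambda)_+\,\mu(d\lambda)&=x^2F''(x)-F_{\theta_2}(x)=F_{\theta_1}(x).
\end{aligned}
\end{equation}

Fix $\lambda\ge0$. Since $s_j(\bm D+\bm E)\le z_j$, truncating singular values at $\lambda$ gives $\bm D+\bm E=\lambda\bm P+\bm Q$ with $\|\bm P\|\le1$ and $s_j(\bm Q)\le(z_j-\lambda)_+$. By the Cauchy--Schwarz inequality,
\[
(1-\lambda/x)_+\,K_{ij}^2\le\lambda(x-\lambda)_+\,(\bm\Xi\bm P)_{ij}^2+(\bm\Xi\bm Q)_{ij}^2\qquad\text{for all }x>0 .
\]
Take $x=\kappa x_i+(1-\kappa)x_j$, integrate over $\kappa$, and sum over $i,j$. As $(x-\lambda)_+$ is convex in $x$, the result is at most
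\[
\frac\lambda2\sum_{i,j}(\bm\Xi\bm P)_{ij}^2\big[(x_i-\lambda)_++(x_j-\lambda)_+\big]+\|\bm\Xi\bm Q\|_F^2
\le\sum_j\omega_j\big[\lambda(x_j-\lambda)_++(z_j-\lambda)_+^2\big].
\]
Here we applied \eqref{weights} to the rows and to the columns of $\bm\Xi\bm P$, and to the columns of $\bm\Xi$ in the left singular basis of $\bm Q$. Integrating against $\mu$ and using \eqref{hess} and \eqref{mu}, we obtain
\begin{equation}\label{g1}
\frac{d^2}{dt^2}\tr g_1(|\bm D(t)|)\le\sum_j\omega_j\big[F_{\theta_1}(x_j(t))+F_{\theta_2}(z_j)\big].
\end{equation}

\emph{The function $g_2$.} We have $g_2'(0)=0$, and
\[
g_2''(s)=e^{-2s}(4\theta+4\theta'+\theta'')(-s)+6\theta(0)(1+s)^{-2}
\]
is nonincreasing. Hence $g_2'(s)/s$, defined at $0$ by continuity, is nonincreasing. This means that $y\mapsto g_2(\sqrt y)$ is concave and $C^1$ on $[0,\infty)$.

Next, $F(1)\le\Lambda/2$, $F'(1)\le\Lambda$, and $F''\le\Lambda$ on $(0,1]$. With $z=e^{-s}$, this gives
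\[
g_2'(s)=(1-z)F'(1)+z\big(F'(1)-F'(z)\big)+\frac{6F(1)s}{1+s}\le\Lambda(1-e^{-2s})+\frac{3\Lambda s}{1+s}\le\frac{5\Lambda s}{1+s},
\]
where the last step uses $e^{-2s}\ge(1-s)/(1+s)$. If $\bm D=\sum_js_j\bm u_j\bm v_j^\top$ is a singular value decomposition, then
\[
\|\bm K\bm v_j\|^2=\|s_j\bm\Xi\bm u_j+\bm\Xi\bm E\bm v_j\|^2\le(1+s_j)\big(s_j\|\bm\Xi\bm u_j\|^2+\|\bm\Xi\bm E\bm v_j\|^2\big).
\]
Apply (F2) to $g_2(\sqrt{\cdot}\,)$ and the matrices $\bm D^\top\bm D$ and $\bm D(t)^\top\bm D(t)$, and then use \eqref{weights}. For a deterministic linear functional $\ell$,
\begin{equation}\label{g2}
\tr g_2(|\bm D(t)|)-\tr g_2(|\bm D|)-t\,\ell(\bm K)\le\frac{t^2}2\sum_j\frac{g_2'(s_j)}{s_j}\|\bm K\bm v_j\|^2\le\frac{t^2}2\cdot5\Lambda\sum_j\omega_jz_j .
\end{equation}

\emph{Combining the two parts.} Use Taylor's formula with \eqref{g1}, add \eqref{g2}, and take expectations. The terms linear in $\bm K$ vanish, so
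\[
u(t,\theta)\le\Phi_\theta(\bm D)+\int_0^t(t-w)\,\EE\sum_j\omega_j\big[F_{\theta_1}(x_j(w))+F_{\theta_2}(z_j)+5\Lambda z_j\big]\,dw .
\]
Note that $5z-6\chi(z-1)=6-z+6\log z\le6\log6<11$. By \eqref{dom} and $\theta_1(0)+\theta_2(0)=\Lambda$, the sum over $j$ is therefore at most
\[
\tr f_{\theta_1}(|\bm D(w)|)+\tr(f_{\theta_2}+6\Lambda\chi)(|\bm D|)+13\Lambda\|\bm\Xi\|_F^2 .
\]
Since $\EE\bm D(w)=\bm D$, Jensen's inequality bounds the middle term by $\EE\tr(f_{\theta_2}+6\Lambda\chi)(|\bm D(w)|)$. So the expectation of the whole expression is at most $u(w,\cL\theta)$. This proves \eqref{second}.

\step{Step 3: Comparing one factor with geometric Brownian motion.}
We show that
\begin{equation}\label{onestep}
\EE\,\Phi_\psi(\bm D(\sigma))\le\Phi_{T_{\sigma^2}\psi}(\bm D)\qquad\text{for all }\psi\in\cK_6\text{ and }\sigma>0 .
\end{equation}
For $0\le t\le\sigma$ let $\psi_t=T_{(\sigma-t)^2}\psi$, so that $\partial_t\psi_t=-(\sigma-t)\cL\psi_t$. Let $k(t)=u(t,\cL\psi_t)$. The matrices $\bm D(t)$ are uniformly bounded, which justifies differentiating under the expectation.

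Since $\cL^2\psi_t\in\cK_2$, \eqref{dom} gives
\[
\partial_t\,u(w,\cL\psi_t)=-(\sigma-t)\,u(w,\cL^2\psi_t)\le0 .
\]
Hence $u(w,\cL\psi_t)\le k(w)$ for $w\le t$. Since $\cL\psi_t\in\cK_4$, \eqref{second} gives $U(t,\cL\psi_t)\ge k(t)$. Therefore
\[
\frac d{dt}U(t,\psi_t)=\int_0^tu(w,\cL\psi_t)\,dw-(\sigma-t)\,U(t,\cL\psi_t)\le\int_0^tk(w)\,dw-(\sigma-t)k(t).
\]
The right side integrates to zero over $[0,\sigma]$. Thus $u(\sigma,\psi)\le U(\sigma,\psi)\le U(0,\psi_0)$, which is \eqref{onestep}.

\step{Step 4: Constructing the supermartingales.}
Put $\bm D_n=(\bm Z_n-\bm E_n)/M_n$, with $\bm Z_0=\bm E_0=\bm I_d$, $M_0=1$ and $V_0=0$. The matrices $\bar{\bm A}=\bm A_n/m_n$ and $\bar{\bm E}=\bm E_{n-1}/M_{n-1}$ are contractions, and
\[
\bm D_n=\bar{\bm A}\bm D_{n-1}+\sigma_n\bm\Xi_n(\bm D_{n-1}+\bar{\bm E}).
\]
The $d\times2d$ matrix $\bm C=\big(\bar{\bm A},\,(\bm I_d-\bar{\bm A}\bar{\bm A}^\top)^{1/2}\big)$ satisfies $\bm C\bm C^\top=\bm I_d$. Conditionally on $\cF_{n-1}$, the $2d\times2d$ matrices
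\[
\bm D=\bm D_{n-1}\oplus\bm0,\qquad \bm E=\bar{\bm E}\oplus\bm0,\qquad \bm\Xi=(\bm C^\top\bm\Xi_n,\ \bm0)
\]
meet the hypotheses of Step 2, and $\bm C\bm D(\sigma_n)=(\bm D_n,\bm0)$. So $s_j(\bm D_n)\le s_j(\bm D(\sigma_n))$, and \eqref{onestep} yields
\[
\EE[\Phi_\psi(\bm D_n)\mid\cF_{n-1}]\le\Phi_{T_{\sigma_n^2}\psi}(\bm D_{n-1}).
\]
Here $\psi\in\cK_6$ may depend on $\cF_{n-1}$. As $V_n$ is $\cF_{n-1}$-measurable, for each $v>0$ and $\psi\in\cK_6$ the process
\[
\Phi_{T_{v-V_n}\psi}(\bm D_n)\,\bm1\{V_n\le v\},\qquad n\ge0,
\]
is a nonnegative supermartingale starting at $13r\,T_v\psi(0)$.

Let $\tau=\inf\{n\ge1:R_n\ge b(V_n)\}$, so that the left side of \eqref{main} is $\PP(\tau<\infty)$. Take $\psi=\phi(\cdot-3v/2)$ with $\phi\in\cK_6$. Apply optional stopping and \eqref{dom}, and divide by $e^v$. With $B$ independent of the filtration, we get
\begin{equation}\label{stop}
\EE\Big[e^{2R_\tau-V_\tau}\,\phi\big(R_\tau-\tfrac32V_\tau+B_{v-V_\tau}\big);\ \tau<\infty,\ V_\tau\le v\Big]\le13\,r\,\EE\phi(B_v).
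\end{equation}

Choosing $\phi(y)=e^{(p-2)y}$, dividing by $\EE\phi(B_v)$ and letting $v\to\infty$ gives
\[
\EE\big[e^{pR_\tau-p(p-1)V_\tau/2};\ \tau<\infty\big]\le13r .
\]
For $b(t)=a+(p-1)t/2$, this shows $\PP(\tau<\infty)\le13re^{-pa}$. By \eqref{q}, $q(b)=\PP(\exists s:B_s>a+ps/2)=e^{-pa}$. The statement about lines follows.

\step{Step 5: A Gaussian correlation bound.}
Now let $b$ be arbitrary. If $\beta$ takes a negative value, then $q(b)=1$ and there is nothing to prove. So assume $\beta\ge0$. Let $J=\{t>0:\beta(t)<\infty\}$ and $c(t)=\beta(t)-t$.

For $t\in J$ we construct an event $G_t\subset\{B_t>c(t)\}$ and a function $\phi_t\in\cK_6$ such that
\begin{equation}\label{corr}
\EE\phi_t(B_t)\le88,\qquad \frac{\PP(G_s\cap G_t)}{\PP(G_s)\PP(G_t)}\le\EE\phi_t\big(c(s)+B_{t-s}\big)\quad\text{for }s\le t\text{ in }J.
\end{equation}
If $c(t)\le\sqrt t$, take $G_t=\{B_t>c(t)\}$ and $\phi_t\equiv7$. In this case $\PP(G_t)>1/7$. Otherwise put $\lambda_t=c(t)/t$ and
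\begin{gather*}
G_t=\Big\{c(t)<B_t<c(t)+\frac1{2\lambda_t}\Big\},\\
\pi_t(y)=\Big(1+\frac{\lambda_t(y-c(t))+3/2}7\Big)_+^7,\qquad \phi_t=7+\frac{\pi_t}{\PP(G_t)} .
\end{gather*}
The density of $\lambda_t(B_t-c(t))$ is proportional to $\exp\big(-w-tw^2/(2c(t)^2)\big)$, and $t<c(t)^2$. Using Jensen's inequality in the denominator,
\[
\frac{\EE\pi_t(B_t)}{\PP(G_t)}\le\frac{7^{-7}\int_{\mathbb R}(w+17/2)_+^7\,e^{-w}\,dw}{\int_0^{1/2}e^{-w-w^2/2}\,dw}\le\frac{7^{-7}\,7!\,e^{17/2}}{\frac12e^{-7/24}}<81 .
\]
This is the first part of \eqref{corr}. For the second there are three cases.

If $c(s)\le\sqrt s$ or $c(t)\le\sqrt t$, the ratio in \eqref{corr} is at most $7$, and $\phi_t\ge7$. In the remaining two cases $c(s)>\sqrt s$ and $c(t)>\sqrt t$.

If $\lambda_t\le3\lambda_s$, then on $G_s\cap G_t$ we have $c(s)+B_t-B_s>c(t)-3/(2\lambda_t)$, so $\pi_t(c(s)+B_t-B_s)\ge1$. By independence of increments, $\PP(G_s\cap G_t)\le\PP(G_s)\,\EE\pi_t(c(s)+B_{t-s})$, as required.

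If $\lambda_t>3\lambda_s$, then $s<t$. Let $(x,y)$ be a value of $(B_s,B_t)$ on $G_s\cap G_t$. Then $\sqrt s<x<\frac32c(s)$ and $sy/t>s\lambda_t>3c(s)>2x$. With $\varepsilon=1-s/t$, the joint density at $(x,y)$ divided by the product of the marginal densities is
\[
\varepsilon^{-1/2}\exp\Big(\frac{x^2}{2s}-\frac{(x-sy/t)^2}{2s\varepsilon}\Big)\le\varepsilon^{-1/2}\exp\Big(-\frac12\Big(\frac1\varepsilon-1\Big)\Big)\le1 .
\]
So the ratio in \eqref{corr} is at most $1$.

\step{Step 6: Bounding the crossing probability.}
Let $\nu=\PP(\tau<\infty,\ V_\tau\in\cdot\,)$. This is a measure on $J$ of total mass $|\nu|=\PP(\tau<\infty)$. On $\{\tau<\infty\}$ we have $R_\tau\ge V_\tau/2+\beta(V_\tau)$. Apply \eqref{stop} with $v=t$ and the nondecreasing function $\phi_t$. Together with \eqref{corr}, this gives
\begin{equation}\label{energy}
\int_{(0,t]}e^{2\beta(s)}\frac{\PP(G_s\cap G_t)}{\PP(G_s)\PP(G_t)}\,\nu(ds)\le13\cdot88\,r\qquad\text{for every }t\in J .
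\end{equation}

Put $W_t=B_t+t$, $\rho=\inf\{t>0:W_t>\beta(t)\}$ and $H=e^{-2W_\rho}\bm1\{\rho<\infty\}$. The martingale $e^{-2W_t}$ is the likelihood ratio that changes the drift of $W$ from $1$ to $-1$. Hence $\EE H=q(b)$ by \eqref{q}.

On $G_s$ we have $W_s>\beta(s)$, so $\rho\le s$. Moreover $W_\rho\le\beta(s)$, because $W$ is continuous with $W_0=0$ and $\beta$ is nonnegative and nondecreasing. Thus $H\ge e^{-2\beta(s)}$ on $G_s$.

Finally, let $S=\int_J\bm1_{G_t}\,\PP(G_t)^{-1}\,\nu(dt)$. It has mean $|\nu|$ and vanishes when $H=0$. By the Cauchy--Schwarz inequality and \eqref{energy},
\begin{align*}
|\nu|^2\le\EE H\cdot\EE\big[S^2/H;\,H>0\big]
&\le2q(b)\iint_{s\le t}e^{2\beta(s)}\frac{\PP(G_s\cap G_t)}{\PP(G_s)\PP(G_t)}\,\nu(ds)\,\nu(dt)\\
&\le2288\,r\,q(b)\,|\nu| .
\end{align*}
This proves \eqref{main}. \qed

\medskip
The next result shows that, apart from the numerical constant, Theorem \ref{upper} cannot be improved for any boundary.

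\begin{thm}\label{lower}
Let $r\ge1$ be an integer and let $b:(0,\infty)\to[0,\infty]$ be Borel. Let $P_r(b)$ be the supremum of the left side of \eqref{main} over all dimensions and all sequences satisfying \eqref{ass}. Then
\[
(1-e^{-1})\min\{1,r\,q(b)\}\le1-(1-q(b))^r\le P_r(b)\le2300\min\{1,r\,q(b)\}.
\]
If $b(t)-t/2$ is nondecreasing, the same bounds hold when the supremum is restricted to the i.i.d.\ PSD model with $d=r$ and a constant step size.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{lower}.}
The first inequality is elementary and the last is Theorem \ref{upper}. For the middle one we may assume $q(b)>0$. We will use the bound $R_n\ge\log(\|\bm Z_n\|/M_n)$.

\step{Step 1: Reducing to finitely many times.}
Fix $0<q'<q(b)$. The first event in \eqref{q} is the union, over $0<s\le t$ and $\varepsilon>0$, of the events $\{B_s-s>b(t)-t/2+\varepsilon\}$. These are open in the separable space $C[0,\infty)$, so countably many of them have the same union. Hence there are finitely many pairs $0<s_i\le t_i$ and one $\varepsilon>0$ with
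\begin{equation}\label{finite}
\PP\big(\exists i:\ B_{s_i}-s_i>b(t_i)-t_i/2+\varepsilon\big)>q' .
\end{equation}
If $b(t)-t/2$ is nondecreasing, we may take $t_i=s_i$.

\step{Step 2: General boundaries.}
Choose deterministic $\sigma_n\in(0,\eta]$, with $\eta\le1/2$, so that every $s_i$ and $t_i$ is one of the $V_n$. Take $d=2$, $\bm A_n=\bm I_2$ and $m_n=1$. Let $\xi_n$ be independent uniform signs, let $\bm x_n$ be the unit vector in the direction of $\bm Z_{n-1}\bm e_1$, and let $\bm x_n^\perp$ be its rotation by a right angle. Put $y_n=\log\|\bm Z_n\bm e_1\|$.

Use $\bm\Xi_n=\xi_n\bm x_n\bm x_n^\top$ up to and including the first $n$ such that, for some $i$,
\[
V_n=s_i\qquad\text{and}\qquad y_n-s_i/2>b(t_i)-t_i/2+\varepsilon .
\]
After that time, switch to $\bm\Xi_n=\xi_n\bm x_n^\perp\bm x_n^\top$.

Before the switch,
\[
y_n=\sum_{j\le n}\log(1+\sigma_j\xi_j)=\sum_{j\le n}\sigma_j\xi_j-V_n/2+O(\eta V_n).
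\]
By the central limit theorem and \eqref{finite}, the switch occurs with probability at least $q'$ when $\eta$ is small. After the switch, $y_n$ increases by exactly $\frac12\log(1+\sigma_n^2)$ at step $n$. For small $\eta$ it therefore gains at least $(t_i-s_i)/2-\varepsilon$ by the time $V_n=t_i$, and at that time $y_n>b(V_n)$.

The direct sum of $r$ independent copies has $\|\bm\Xi_n\|=1$ and $\|\bm\Xi_n\|_F^2=r$, so it satisfies \eqref{ass}. It crosses the boundary with probability at least $1-(1-q')^r$. Now let $q'\uparrow q(b)$.

\step{Step 3: The i.i.d.\ PSD model.}
Suppose that $b(t)-t/2$ is nondecreasing, and take $t_i=s_i$. Let $\bm X_n=\bm I_r+\mathrm{diag}(\xi_{n1},\dots,\xi_{nr})$ with independent uniform signs, and let $\eta_n=\eta$. Then $\bm\Sigma=\bm I_r$, $L=1$ and $V_n=n\eta^2$. The diagonal entries of $\bm Z_n/M_n$ are the independent products $\prod_{j\le n}\big(1+\frac{\eta}{1+\eta}\xi_{jk}\big)$.

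As $\eta\to0$, the logarithms of one such product at the times $n_i=\lfloor s_i/\eta^2\rfloor$ converge jointly in law to $(B_{s_i}-s_i/2)_i$. Also $b(V_{n_i})\le b(s_i)$. By \eqref{finite}, for small $\eta$ each of the $r$ logarithms crosses the boundary with probability at least $q'$. We conclude as in Step 2. \qed

\medskip
For explicit thresholds, the lines in Theorem \ref{upper} are enough. Define
\[
\gamma(v,\ell):=\min_{p\ge2}\Big\{\frac\ell p+\frac{(p-1)v}2\Big\}=
\begin{cases}\sqrt{2v\ell}-v/2,&\ell\ge2v,\\ (v+\ell)/2,&\ell<2v.\end{cases}
\]
This function is increasing in both arguments.

\begin{cor}\label{explicit}
Assume \eqref{ass} and let $\delta\in(0,1)$. Let $v_k>0$ and $h(k)>0$ be indexed by a countable set, with $\sum_k1/h(k)\le1$. With probability at least $1-\delta$, for all $n$ and $k$ such that $V_n\le v_k$,
\begin{equation}\label{new}
\|\bm Z_n-\bm E_n\|<M_n\big(e^{\gamma(v_k,\ell_k)}-1\big),\qquad \ell_k:=\log\frac{13\,r\,h(k)}\delta .
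\end{equation}
\end{cor}

\noindent\textbf{Proof of Corollary \ref{explicit}.}
Let $p_k$ attain the minimum in $\gamma(v_k,\ell_k)$. The line $\ell_k/p_k+(p_k-1)t/2$ is at most $\gamma(v_k,\ell_k)$ on $(0,v_k]$. By Theorem \ref{upper}, it is crossed with probability at most $13re^{-\ell_k}=\delta/h(k)$. Sum over $k$. \qed

\begin{remark}
A continuous boundary follows from Corollary \ref{explicit} by taking $v_k=\varrho^k$ and $h(k)=2\zeta(\alpha)(1+|k|)^\alpha$ for $k\in\mathbb Z$, where $\varrho,\alpha>1$ and $\zeta(\alpha)=\sum_{j\ge1}j^{-\alpha}$. With probability at least $1-\delta$, for all $n\ge1$,
\[
R_n<\gamma\Big(\varrho V_n,\ \log\frac{26\,\zeta(\alpha)\,r}\delta+\alpha\log\big(2+|\log_\varrho V_n|\big)\Big).
\]
The iterated logarithm is in $V_n$ rather than in $n$. If $\sum_i\eta_i^2<\infty$, the resulting bound on $\|\bm Z_n-\bm E_n\|/M_n$ stays bounded for all time, whereas \eqref{old} divided by $M_n$ tends to infinity.
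\end{remark}

\begin{remark}
To compare with \cite{PR}, take $v_k=V_N$, where $N$ is the end of the $k$-th epoch, and put $x=\sqrt{2V_N\log(dh(k)/\delta)}$. Then \eqref{old} equals $e\|\bm E_N\|M_Nx$. Suppose that $x\le1$, which is the range of the fixed-time bound behind \eqref{old}, and that $dh(k)/\delta\ge40$. Even for $r=d$ we have $\gamma(v_k,\ell_k)\le1.31x$, so the threshold in \eqref{new} is at most
\[
M_n(e^{1.31}-1)\,x\le eM_nx .
\]
It is thus smaller than \eqref{old} by a factor of at least $\|\bm E_N\|$. With a single epoch, it is no larger than the fixed-time threshold of \cite{HNTW}. Unlike those two results, \eqref{new} remains valid for $x>1$.

For example, let $\eta_i=1/N$ for $i\le N$, with $L$, $r$ and $\delta$ fixed and $N\to\infty$. The bound in \cite{PR} is of order $Le^{2\|\bm\Sigma\|}\sqrt{\log(d/\delta)/N}$, up to iterated logarithms. Corollary \ref{explicit} gives, with probability at least $1-\delta$,
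\[
\max_{n\le N}\|\bm Z_n-\bm E_n\|\le(1+o(1))\,Le^{\|\bm\Sigma\|}\sqrt{\frac{2\log(13r/\delta)}N}.
\]
The optimality in Theorem \ref{lower} is in the worst case over \eqref{ass}. A particular distribution with small variance or a large eigengap may admit lower boundaries.
\end{remark}

\end{document}
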